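# WHY DOES LOCALLY OPTIMAL CREDIT HARM A SHARED POLICY GRADIENT? A SHORT PROOF FOR EVERY TEAM SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that, for any number of agents sharing a policy, corrections that minimize each agent's gradient variance can multiply the variance of the summed gradient by an arbitrarily large factor. The original proof places the policy at an implicitly defined zero of a reciprocal binomial moment, locates that zero, and uses it to compute the correction. We prove the full theorem, with the same constants, at the explicit policy $p=1/(2n)$. In the reciprocal-payoff game, the exact corrections add up to a shift of the baseline away from its optimum, and one application of Jensen's inequality bounds that shift from below. No root is located and no binomial probability is evaluated. The argument also extends a companion result on jointly optimized local baselines from odd teams to all teams.

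## 1 INTRODUCTION

An agent in a cooperative game can reduce the noise in its policy-gradient term by averaging the critic over its teammates' actions (Jafferjee et al., 2025). When agents share parameters, the update is the sum of these terms, and the averaging may destroy a cancellation among them. The main theorem of Anonymous (2027, Theorem 1) shows that the resulting loss is unbounded for every team size. It holds with bounded rewards, an exact critic, a nonzero gradient, and any number of teammate samples.

The original game pays the reciprocal of the summed score $Z$, plus independent noise. Its policy is tuned so that $\mathbb E[1/Z]=0$. Finding and bracketing this policy is the most technical part of the proof, and the later formulas for the conditional critic and the correction rely on it. This leaves a question: *Does the obstruction depend on the tuning, or is there a more direct reason for it?*

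We show that the tuning can be dropped. Our contributions are:

- **A short proof at full strength.** One variance identity shows both that the baseline is optimal and that the correction is harmful. Jensen's inequality supplies the constant. The policy and the critic are explicit rational numbers.
- **Joint local optimization for every team size.** The same game remains an obstruction, at every finite sampling budget, when each agent also optimizes its own baseline. The earlier result used a second game and required an odd number of agents.

## 2 Related Work

**The all-team obstruction.** The closest work, and the only earlier proof of the theorem that we know, is Appendix A of Anonymous (2027). We take from it the reciprocal payoff, the two-point noise, the normalization into $[0,1]$, and the use of total variance to handle coupled proposals. That proof also finds, at its tuned policy, that the exact correction is a multiple of $Z$. Our contribution is to obtain this proportionality without tuning, to use it as a baseline shift, and to bound the multiple without computing it. We assume no result of that paper. Its two-agent transfer window and its PLACID algorithm are separate contributions that we do not revisit.

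**Baselines, conditioning, and sharing.** The quadratic cost of a suboptimal baseline is classical (Weaver and Tao, 2001; Greensmith et al., 2004), as is coordinate-wise conditioning of score-function estimators (Ranganath et al., 2014). Our local variance formula is a weighted version of the calculation for teammate sampling in Jafferjee et al. (2025). Robert and Roberts (2021) survey conditioning in Markov chain Monte Carlo, where it can increase the variance of an average of dependent terms. Zhao et al. (2026) show that, under parameter sharing, an exact action-value control variate can be arbitrarily far from the best control variate. They study a different estimator, centered over each decision's own action. The theorem here concerns teammate centering and compares it with using no correction.

## 3 Problem Setup: Local and Shared Gradients

**The one-step game.** There are $n\ge2$ agents with independent actions $a_i\sim\mathrm{Bernoulli}(p)$, $0<p<1$, governed by one common logit. The scores and their sum are

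$$S_i=a_i-p,\qquad Z=\sum_i S_i,$$

so $\mathbb E[Z]=0$ and $\mathrm{Var}(Z)>0$. The team observes an outcome $Y$, and $Q(\mathbf a)=\mathbb E[Y\mid\mathbf a]$ is the exact critic. With a constant baseline $B$, the raw local and shared gradients are

$$x_i=S_i(Y-B),\qquad X=\sum_i x_i=Z(Y-B).$$

As in the original theorem, constructing a game includes choosing $p$.

**Teammate corrections.** Agent $i$ draws $K$ proposals $\widetilde{\mathbf a}^{(1)}_{-i},\dots,\widetilde{\mathbf a}^{(K)}_{-i}$. Given $(\mathbf a,Y)$, these are iid from the policy of its teammates. The proposals of different agents may be coupled in any way, even one that depends on $(\mathbf a,Y)$. Define

$$h_{i,K}=S_i\Big(Q(\mathbf a)-\frac1K\sum_{k=1}^K Q(a_i,\widetilde{\mathbf a}^{(k)}_{-i})\Big),\qquad h_{i,\infty}=S_i\big(Q(\mathbf a)-\mathbb E[Q\mid a_i]\big),$$

and let $H_K=\sum_i h_{i,K}$. By linearity, every coupling satisfies

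$$\mathbb E[H_K\mid\mathbf a,Y]=H_\infty. \tag{1}$$

We write $\lambda_K=K/(K+1)$, with $\lambda_\infty=1$ and $1/\infty=0$.

## 4 Why Does the Shared Variance Increase?

**An explicit game.** Let $\varepsilon$ be uniform on $\{-\sigma,\sigma\}$ and independent of the actions. Take

$$p=\frac1{2n},\qquad Y=\frac12+\frac18\left(\frac{1}{\sum_i a_i-\frac12}+\varepsilon\right),\qquad B=\frac12. \tag{2}$$

**Theorem 1** (The all-team obstruction of Anonymous, 2027, in explicit form)**.** *Let $n\ge2$ and $0<\sigma\le1$. In game (2), the following hold for every $K\in\mathbb N\cup\{\infty\}$ and every agent $i$.*

*(a) $Y\in[0,1]$, $\mathbb E[x_i]=1/(8n)$, and $\mathbb E[X]=1/8$. Among constant baselines, $B=1/2$ uniquely minimizes the variance of the raw shared gradient.*

*(b) The map $\lambda\mapsto\mathrm{Var}(x_i-\lambda h_{i,K})$ has the unique minimizer $\lambda_K$, and its minimum is strictly below $\mathrm{Var}(x_i)$.*

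*(c) Every $\lambda\ne0$ increases the shared variance, with*

$$\frac{\mathrm{Var}(X-\lambda H_K)}{\mathrm{Var}(X)}>1+\frac{\lambda^2}{\sigma^2}\Big(1-\frac1n\Big)^2. \tag{3}$$

*In particular, at $\lambda=\lambda_K$ the ratio exceeds $1+1/(16\sigma^2)$.*

Parts (a)–(c) contain every assertion of the original theorem, and the noise amplitude $\sigma/8$ is unchanged. Appendix A gives the complete proof.

**Where the simplification comes from.** The reciprocal payoff makes the raw shared gradient constant apart from outcome noise. After exact marginalization, the noiseless part of each agent's term depends on one bit, so it is affine in that agent's score. The corrections therefore sum to a multiple of $Z$, and subtracting a multiple of $Z$ is the same as changing the baseline. Since the baseline was already optimal, only a lower bound on the change is needed. Table 1 compares the two arguments.

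Table 1: Steps of the two proofs. Equation numbers in the middle column refer to Anonymous (2027).

| Task | Original proof | Present proof |
|---|---|---|
| Choose the policy | Differentiate a binomial sum and examine its poles to find a root (14) | Set $p=1/(2n)$ |
| Bound the reward | Bracket the root by two binomial estimates (15) | $Z$ is a half-integer |
| Identify the correction | Solve for the conditional critic at the root, then reduce squared scores (18), (20) | A function of one bit is affine |
| Bound its size | Insert the root bracket into the closed form (21) | Jensen's inequality for $1/z$ |
| Show baseline optimality and harm | Separate moment calculations | One identity, used twice |

**Optimizing the local baselines.** The baseline shift also determines what happens when each agent optimizes both of its parameters.

**Corollary 2** (Joint local optimization for all teams)**.** *In game (2), fix a finite $K$. For each agent, $\mathrm{Var}(S_i(Y-b)-\lambda h_{i,K})$ has a unique minimizer $(b,\lambda)$, and its minimum is strictly below $\mathrm{Var}(x_i)$. The sum $G$ of the optimized terms satisfies*

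$$\frac{\mathrm{Var}(G)}{\mathrm{Var}(X)}>1+\frac{(1-1/n)^2}{(K+1)^2\sigma^2}.$$

Proposition 6 of Anonymous (2027) obtains an unbounded ratio for odd $n$, using independent proposal streams. There the optimized baselines equal the raw baseline, whereas here they move. Corollary 2 covers every $n\ge2$ and every coupling. Appendix B gives the proof.

**What the original construction is needed for.** The original game also satisfies $B=\mathbb E[Y]$. This property is not part of the theorem, and we do not claim it for game (2). Appendix C shows that our proof applies to the original game too, so tuning is needed only for this extra property. It also shows that the reciprocal payoff is forced as $\sigma\to0$.

## 5 Conclusion

In the reciprocal-payoff game, exact teammate marginalization moves the shared baseline away from its optimum, and finite sampling can only add variance. Jensen's inequality bounds the move uniformly in the team size. This proves the all-team obstruction at an explicit policy and removes the parity restriction from its joint-optimization variant.

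## APPENDIX ROADMAP

Appendix A is the entire proof of Theorem 1. Appendices B and C contain the extension and two remarks, none of which the theorem needs.

## A THE OBSTRUCTION AS A BASELINE SHIFT

**Purpose and proof idea.** We compute the cost of moving the baseline, find the local optimum, and show that the summed correction moves the baseline. The only tools are the law of total variance and Jensen's inequality in the form $\mathbb E[1/W]\ge1/\mathbb E[W]$ for $W>0$.

*Proof of Theorem 1.* Here $Z=\sum_i a_i-\frac12$ is a half-integer, so $|1/Z|\le2$ and $Y\in[0,1]$. Apply the map $y\mapsto8y-4$ to the outcome, critic, and baseline. This multiplies every $x_i$ and $h_{i,K}$ by $8$ and preserves optimal coefficients and variance ratios. In the new units,

$$Q=1/Z,\qquad Y=Q+\varepsilon,\qquad B=0.$$

**The cost of moving the baseline.** With baseline $b$, the shared gradient is $X-bZ=1+Z(\varepsilon-b)$. Since $Z$ and $\varepsilon$ are independent and centered, it has mean $1$ and

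$$\mathrm{Var}(X-bZ)=(\sigma^2+b^2)\,\mathrm{Var}(Z). \tag{4}$$

Thus $b=0$ is uniquely optimal, and $\mathbb E[x_i]=1/n$ by symmetry. This proves (a).

**The local optimum.** Given $a_i$, the realized critic value and the $K$ proposed values are iid and independent of $\varepsilon$. In $x_i-\lambda h_{i,K}$ they multiply $S_i$ with weights $1-\lambda,\lambda/K,\dots,\lambda/K$, which sum to one. The conditional mean is therefore

$$m(a_i):=S_i\,\mathbb E[Q\mid a_i]$$

for every $\lambda$, and total variance gives

$$\mathrm{Var}(x_i-\lambda h_{i,K})=\mathrm{Var}\big(m(a_i)\big)+\sigma^2\mathbb E[S_i^2]+\Big((1-\lambda)^2+\frac{\lambda^2}{K}\Big)\mathbb E\big[S_i^2\,\mathrm{Var}(Q\mid a_i)\big]. \tag{5}$$

This also holds for $K=\infty$, where the proposal average is replaced by its conditional mean. The last expectation is positive, because $S_i\neq0$ and flipping a teammate's action changes $Q$. Its coefficient is uniquely minimized at $\lambda_K$, so the variance there is strictly below its value at $\lambda=0$. This proves (b).

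**The correction moves the baseline.** By symmetry, $m$ is the same function for every agent. It depends on one bit and has mean $1/n$, so $m(a_i)=1/n+\kappa S_i$ for a constant $\kappa$. Hence

$$H_\infty=ZQ-\sum_i m(a_i)=-\kappa Z. \tag{6}$$

Given $a_i=1$, the variable $Z$ is positive and has mean $1-p$, since the other scores are centered. By Jensen's inequality,

$$\frac1n+\kappa(1-p)=m(1)=(1-p)\,\mathbb E[1/Z\mid a_i=1]\ge1,\qquad\text{so}\qquad\kappa>1-\frac1n. \tag{7}$$

Equations (1) and (6) give $\mathbb E[X-\lambda H_K\mid\mathbf a,Y]=X+\lambda\kappa Z$. Taking a conditional expectation cannot increase variance, so (4) yields

$$\frac{\mathrm{Var}(X-\lambda H_K)}{\mathrm{Var}(X)}\ge\frac{\mathrm{Var}(X+\lambda\kappa Z)}{\mathrm{Var}(X)}=1+\frac{\lambda^2\kappa^2}{\sigma^2}.$$

With (7), this is (3). The last claim of (c) follows from $\lambda_K\ge\frac12$ and $1-\frac1n\ge\frac12$. □

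**A two-agent check.** For $n=2$ we have $p=1/4$, and $Q$ takes the values $-2,\,2,\,2/3$ when zero, one, or two agents play $1$. Then $m(0)=1/4$ and $m(1)=5/4$, so $\kappa=1$. Exact marginalization gives the variance ratio $1+1/\sigma^2$.

## B JOINTLY OPTIMIZED LOCAL BASELINES

**Purpose and proof idea.** Each agent's preferred baseline is $\kappa$. At a finite budget its correction undoes only the fraction $\lambda_K$ of this shift, and (4) gives the cost of the remainder.

*Proof of Corollary 2.* Use the units of Appendix A. Subtracting $bS_i$ leaves the conditional variance given $a_i$ unchanged. It therefore changes only the first term of (5), which becomes

$$\mathrm{Var}\big(m(a_i)-bS_i\big)=(\kappa-b)^2\,\mathbb E[S_i^2].$$

The unique joint minimizer is $(\kappa,\lambda_K)$. It differs from $(0,0)$, so the local reduction is strict. The optimized sum is $G=X-\kappa Z-\lambda_KH_K$, and (1) and (6) give

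$$\mathbb E[G\mid\mathbf a,Y]=X-\frac{\kappa}{K+1}Z.$$

Total variance and (4) give $\mathrm{Var}(G)/\mathrm{Var}(X)\ge1+\kappa^2/((K+1)^2\sigma^2)$. Now apply (7). □

## C THE ROLES OF THE POLICY AND THE PAYOFF

**The policy can vary over an interval.** Take any $p$ with $\frac12\le np\le\frac23$, and replace the denominator in (2) by $Z=\sum_i a_i-np$. The payoff table is then held fixed. Appendix A used the value of $p$ only to bound $Y$ and to ensure that $Z>0$ when $a_i=1$. Both facts remain true, since $|1/Z|\le3$ and $np<1$. So Theorem 1 holds throughout this interval, which contains the policy of the original game.

To obtain $B=\mathbb E[Y]$ as well, choose $p$ in the interval with $\mathbb E[1/Z]=0$. The two sign estimates of Anonymous (2027) show that this is possible. Write $P_k=\Pr(\sum_i a_i=k)$. At $np=\frac12$ we have $P_0\ge\frac12$, so $\mathbb E[1/Z]\le-2P_0+2(1-P_0)\le0$. At $np=\frac23$ we have $P_1>\frac23P_0$, so $\mathbb E[1/Z]\ge-\frac32P_0+3P_1>0$. Continuity gives a zero.

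**The payoff is forced in the limit.** Consider any game of Section 3 with $Y\in[0,1]$, $B=\frac12$, $\mathbb E[X]=\frac18$, and

$$\mathrm{Var}(X-H_\infty)>\Big(1+\frac1{16\sigma^2}\Big)\mathrm{Var}(X).$$

Decompose the corrected gradient as

$$X-H_\infty=Z(Y-Q)+\sum_i S_i\big(\mathbb E[Q\mid a_i]-\tfrac12\big).$$

The first term is centered given $\mathbf a$, so it is uncorrelated with the sum. Its variance is $\mathbb E[\mathrm{Var}(X\mid\mathbf a)]\le\mathrm{Var}(X)$. The $n$ summands are independent, and each has variance at most $p(1-p)/4\le1/16$. Thus $\mathrm{Var}(X-H_\infty)\le\mathrm{Var}(X)+n/16$, and the assumed inequality gives

$$\mathbb E\Big[\big(Z(Y-\tfrac12)-\tfrac18\big)^2\Big]=\mathrm{Var}(X)<n\sigma^2.$$

For fixed $n$, every family of games witnessing the theorem therefore satisfies $Z(Y-\frac12)\to\frac18$ in mean square as $\sigma\to0$.
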